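# A Short Proof of Constant Regret for Representation Selection in Low-rank Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLEX-UCB is an optimistic algorithm that selects among several representations of a bilinear Markov decision process (MDP). Zhang, He, Zhou, Zhang and Gu (2023) showed that its regret is bounded independently of the number of episodes when the features seen by the optimal policy cover the state-action space. We give a short, self-contained proof of this theorem. Earlier proofs of such results bound the empirical covariance matrix from below by matrix concentration. We instead follow one scalar, the expected squared confidence width of an episode. Its sum over episodes is polylogarithmic, while a mistake in episode $k$ forces it to have been large in the preceding episodes. The proof needs no additional assumption and improves the horizon factor in the regret from $H^5$ to $H^4$.

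## 1 Introduction

Two feature maps can describe the same MDP exactly and still lead to very different regret. If the features met by the optimal policy span those of all other state-action pairs, exploitation also explores, and an optimistic learner eventually stops making mistakes. The main theorem of Zhang et al. (2023, Theorem 4.5) establishes this for ReLEX-UCB, even when different pairs are covered by different representations.

The original proof has three stages:

1. It bounds the sum of the sub-optimality gaps by dyadic peeling and martingale concentration along subsequences of episodes.
2. It shows that the covariance matrices grow linearly, using a step-by-step martingale decomposition and the matrix Azuma inequality.
3. It inverts this bound on a subspace to show that the bonuses decay.

Altogether it uses thirteen lemmas, six of them imported. This leads us to ask:

<p align="center"><i>Can constant regret be proved without establishing the growth of the covariance matrix?</i></p>

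We show that it can, and we obtain the following.

- We replace the second and third stages by one deterministic lemma (Lemma A.4), which compares the mean of a single $[0,1]$-valued function under two policies. The first stage reduces to a Cauchy–Schwarz inequality at the first mistake of an episode.
- The whole proof has four lemmas, including the confidence bound, and all four are proved here. The only probabilistic inequalities quoted are Ville's inequality and Hoeffding's lemma.
- We recover the original regret bound term by term, with a smaller failure probability and an explicit episode after which the policy is optimal.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $\|x\|_A^2=x^\top Ax$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, the Loewner order is $\preceq$, and $\mathrm{Im}(A)$ is the column space of $A$. Logarithms are natural unless a base is shown. A state-action pair is abbreviated to $z=(s,a)$.

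## 2 Related Works

**Constant regret from good representations.** Spanning conditions on the optimal features come from linear contextual bandits (Hao et al., 2020; Papini et al., 2021a). The closest works to ours are Zhang et al. (2023), whose theorem we reprove, and the independent work of Papini et al. (2021b) on linear MDPs. Both use a matrix martingale bound of the form $U^k\succeq k\Lambda-o(k)I$, where $U^k$ is the empirical covariance matrix and $\Lambda$ is the second moment of the optimal features. The later bandit analysis of Tirinzoni et al. (2022) does the same. Sturm (2024) studies the phenomenon for learned representations. Zhang et al. (2024) obtain constant regret without coverage, but for a different, multi-phase algorithm. We know of no earlier proof of the present theorem that avoids the matrix bound.

**Gap-dependent regret.** The peeling argument used by Zhang et al. (2023) is due to He et al. (2021). Stopping an episode at its first sub-optimal action is an idea we take from Dann et al. (2021). Zhang, Zheng and Xue (2026) develop it for linear MDPs and obtain a leading factor $H^3$ for a variance-weighted algorithm. Our Lemma A.3 is a quadratic version of the clipping inequalities of Simchowitz and Jamieson (2019) and Dann et al. (2021), so the saving of a factor $H$ comes from their ideas.

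**Other ingredients.** Lemma A.1 is a version of the confidence bound of Yang and Wang (2020). Its proof uses the rank-one recursion of Dani et al. (2008), with a negative quadratic term absorbing the noise as in online-to-confidence-set arguments (Abbasi-Yadkori et al., 2012; Chen et al., 2026). Lemma A.2 is the elliptical potential lemma (Abbasi-Yadkori et al., 2011) for conditional means. Comparing the learner's visitation distribution with the optimal one at the cost of regret divided by the gap is also known (Papini et al., 2021b; Huang et al., 2022). Bounding the last width by the average of earlier ones is familiar from reward-free exploration (Wang et al., 2020). Our contribution is to combine these last two ideas, through the normalized test function of Lemma A.4, so that matrix concentration becomes unnecessary.

## 3 Preliminaries

We use the setting of Zhang et al. (2023). An episodic MDP has state space $\mathcal S$, finite action space $\mathcal A$, horizon $H$, known rewards $r_h(z)\in[0,1]$ and unknown kernels $\mathbb P_h(\cdot\mid z)$. Each episode starts at a fresh draw from a distribution $\mu$. Write $[\mathbb P_hV](z)=\sum_{s'}\mathbb P_h(s'\mid z)V(s')$. The values of a deterministic policy $\pi$ and the optimal values are given by

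$$Q_h^\pi=r_h+\mathbb P_hV_{h+1}^\pi,\quad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)),\qquad Q_h^*=r_h+\mathbb P_hV_{h+1}^*,\quad V_h^*(s)=\max_aQ_h^*(s,a),$$

with $V_{H+1}^\pi=V_{H+1}^*=0$. In episode $k$ the learner follows a policy $\pi^k$ and visits the pairs $z_h^k=(s_h^k,a_h^k)$. Its regret is

$$\mathrm{Regret}(k)=\sum_{j=1}^k\big(V_1^*(s_1^j)-V_1^{\pi^j}(s_1^j)\big).$$

The symbols $\mathbb E_\pi$ and $\Pr_\pi$ refer to a fresh trajectory $z_1,\dots,z_H$ of $\pi$, started from $\mu$ unless a starting state is given. Anything computed from the learner's data is held fixed inside them.

**Assumption 3.1.** The optimal policy $\pi^*$ is unique, and the minimal gap is positive:

$$\Delta:=\mathrm{gap}_{\min}=\inf\{V_h^*(s)-Q_h^*(s,a):\ h\in[H],\ s\in\mathcal S,\ a\ne\pi_h^*(s)\}>0.$$

With a single action there is no regret, so we may take $\Delta\le H$.

**Definition 3.2** (Admissible class; Yang and Wang, 2020; Zhang et al., 2023). Let $\psi:\mathcal S\to\mathbb R^{d'}$ be known, let $\Psi$ be the matrix with rows $\psi(s)^\top$, and let $K_\psi=\Psi^\top\Psi$ be invertible. Suppose that, for all $v$ and $s$,

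$$\|\Psi^\top v\|_2\le C_\psi\|v\|_\infty,\qquad \|K_\psi^{-1}\psi(s)\|_2\le C_\psi'.$$

A finite class $\Phi$ of known maps $\phi:\mathcal S\times\mathcal A\to\mathbb R^{d_\phi}$ is *admissible* if for each $\phi$ and $h$ there is a matrix $M^*_{h,\phi}$ such that

$$\mathbb P_h(s'\mid z)=\phi(z)^\top M_{h,\phi}^*\psi(s'),\qquad \|M_{h,\phi}^*\|_F^2\le C_Md_\phi,\qquad \|\phi(z)\|_2^2\le C_\phi d_\phi.$$

We quote two classical facts.

- **Ville's inequality** (Ville, 1939). A nonnegative supermartingale started at $1$ stays below $1/\delta$ at all times with probability at least $1-\delta$.
- **Hoeffding's lemma** (Hoeffding, 1963). If $|X|\le a$, then $\mathbb E\,e^{X-\mathbb EX}\le e^{a^2/2}$.

## 4 Representation Selection with Constant Regret

### 4.1 The ReLEX-UCB Algorithm

Before episode $k$, the algorithm of Zhang et al. (2023) solves one ridge regression for each step and each representation:

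$$U_{h,\phi}^k=I+\sum_{j<k}\phi(z_h^j)\phi(z_h^j)^\top,\qquad M_{h,\phi}^k=(U_{h,\phi}^k)^{-1}\sum_{j<k}\phi(z_h^j)\psi(s_{h+1}^j)^\top K_\psi^{-1}.$$

Starting from $V_{H+1}^k=0$ and viewing value functions as vectors indexed by $\mathcal S$, it computes for $h=H,\dots,1$

$$
\begin{aligned}
Q_h^k(z)&=\min_{\phi\in\Phi}\Big\{r_h(z)+\phi(z)^\top M_{h,\phi}^k\Psi^\top V_{h+1}^k+C_\psi H\sqrt{\beta_{k,\phi}}\,\|\phi(z)\|_{(U_{h,\phi}^k)^{-1}}\Big\},\\
V_h^k(s)&=\max\big\{0,\min\{H,\max_aQ_h^k(s,a)\}\big\}.
\end{aligned}
$$

It then plays $\pi_h^k(s)\in\arg\max_aQ_h^k(s,a)$. For $\delta\in(0,1)$ and an absolute constant $c$, the confidence radius is

$$\beta_{k,\phi}=c\,(C_M+C_\psi'^2)\,d_\phi\log(kHC_\phi|\Phi|/\delta).\tag{4.1}$$

The algorithm takes the square root of $\beta_{1,\phi}$, so it is defined only when $HC_\phi|\Phi|\ge\delta$. We use no other normalization of the constants.

### 4.2 Constant Regret Bounds

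**Assumption 4.1** (Coverage). The class $\Phi$ is admissible, and for each $z$ and $h$ some $\phi\in\Phi$ satisfies

$$\phi(z)\in\mathrm{Im}(\Lambda_{h,\phi}),\qquad\text{where }\Lambda_{h,\phi}=\mathbb E_{\pi^*}[\phi(z_h)\phi(z_h)^\top].$$

Let $\sigma_\phi$ be the smallest nonzero eigenvalue among $\Lambda_{1,\phi},\dots,\Lambda_{H,\phi}$, and put

$$L_{k,\phi}=16C_\psi^2d_\phi\beta_{k,\phi}\log(1+C_\phi k)+2\log(|\Phi|/\delta).$$

Define $k^*$ as the largest integer $k\ge2$ such that

$$k\le\max_{\phi\in\Phi}\frac{6C_\phi d_\phi H^5L_{k,\phi}\log k}{\sigma_\phi\Delta^2},\tag{4.2}$$

and set $k^*=1$ if there is none.

**Theorem 4.2.** Let Assumptions 3.1 and 4.1 hold, and run ReLEX-UCB with (4.1) and any absolute constant $c\ge24$. Then

$$k^*\le\max_{\phi\in\Phi}\mathrm{poly}\big(d_\phi,\sigma_\phi^{-1},H,\log(|\Phi|/\delta),\Delta^{-1},C_\phi,C_\psi,C_M,C_\psi'\big).$$

With probability at least $1-3\delta$, we have $\pi^k=\pi^*$ for all $k>k^*$, and for all $k\ge1$,

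$$\mathrm{Regret}(k)\le H+\frac{H^4}{\Delta}\min_{\phi\in\Phi}L_{\tilde k,\phi},\qquad\tilde k=\min\{k,k^*\}.\tag{4.3}$$

The original statement follows by comparing terms.

**Corollary 4.3** (Zhang et al., 2023, Theorem 4.5). Under the same conditions, with probability at least $1-5\delta$, for all $k$,

$$
\begin{aligned}
\mathrm{Regret}(k)\le{}&2+\min_{\phi\in\Phi}\Big\{\frac{128C_\psi^2H^5d_\phi^2c(C_M+C_\psi'^2)}{\Delta}\log(1+C_\phi\tilde kd_\phi)\log(\tilde kHC_\phi|\Phi|/\delta)\Big\}\\
&+\frac{96H^4\log\big(2\tilde k(1+\log(H/\Delta))|\Phi|/\delta\big)}{\Delta}+\frac{16H^2}{3}\log\big((1+\log(H\tilde k))\tilde k^2|\Phi|/\delta\big).
\end{aligned}
$$

*Proof.* We may assume $\delta<1/5$. After multiplication by $H^4/\Delta$, the first summand of $L_{\tilde k,\phi}$ is at most the expression in braces, and the second is at most the term with coefficient $96$. The additive $H$ in (4.3) is at most the last term. ∎

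**Remark 4.4.** Up to logarithmic factors and the constants of Definition 3.2, the proof gives $k^*\lesssim\max_\phi d_\phi^3H^5/(\sigma_\phi\Delta^2)$. Coverage enters only through Lemma A.4. For an admissible class without coverage, (4.3) still holds with $\tilde k=k$.

**Remark 4.5.** Our route also avoids a delicate step. The original proof passes from $U\succeq B:=(k-1)\Lambda-\iota I$ to $x^\top U^{-1}x\le x^\top B^{-1}x$ for $x\in\mathrm{Im}(\Lambda)$. When $\Lambda$ is singular, $B$ is indefinite, and the ordering alone does not give this conclusion. For example,

$$U=\begin{pmatrix}6&6\\6&9\end{pmatrix}\succeq B=\begin{pmatrix}3&0\\0&-3\end{pmatrix},\qquad\text{but}\qquad (U^{-1})_{11}=\tfrac12>\tfrac13=(B^{-1})_{11}.$$

Lemma A.4 treats singular and nonsingular $\Lambda$ alike.

## 5 Conclusion and Future Work

The constant regret of ReLEX-UCB follows from the same potential bound that gives its logarithmic regret. Under coverage, a late mistake would require more total width than that bound allows. We have not treated the separate offline result of Zhang et al. (2023). It would be interesting to carry the argument over to variance-weighted regression, where the widths also depend on learned weights.

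## Appendix A: Proof of Theorem 4.2

Let $\alpha_{k,\phi}=4C_\psi^2\beta_{k,\phi}$, and define the squared width and its truncation by

$$y_{h,\phi}^k(z)=\alpha_{k,\phi}\|\phi(z)\|^2_{(U_{h,\phi}^k)^{-1}},\qquad w_{h,\phi}^k(z)=\min\{1,y_{h,\phi}^k(z)\}.$$

The bonus of the algorithm is then $\frac H2\sqrt{y_{h,\phi}^k(z)}$. The scalar that we follow is

$$W_\phi^k(s)=\mathbb E_{\pi^k}\Big[\sum_{h=1}^Hw_{h,\phi}^k(z_h)\ \Big|\ s_1=s\Big],\qquad\overline W_\phi^k=\mathbb E_{s\sim\mu}W_\phi^k(s).$$

The first episode costs at most $H$, so the lemmas concern $k\ge2$. The first says that the bonus dominates the estimation error.

**Lemma A.1.** With probability at least $1-\delta$, the following event $\mathcal E$ holds: for all $k\ge2$, $h$, $\phi$, $z$ and $V:\mathcal S\to[0,H]$,

$$\big|\phi(z)^\top M_{h,\phi}^k\Psi^\top V-[\mathbb P_hV](z)\big|\le\tfrac H2\sqrt{y_{h,\phi}^k(z)}.$$

The second bounds the total width.

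**Lemma A.2.** With probability at least $1-2\delta$, for all $k\ge2$ and $\phi$,

$$\sum_{j=2}^kW_\phi^j(s_1^j)\le HL_{k,\phi}\qquad\text{and}\qquad\sum_{j=2}^k\overline W_\phi^j\le HL_{k,\phi}.$$

The third shows that the width controls both the regret of an episode and the probability of a mistake in it. Write $D_h^k=V_h^*-V_h^{\pi^k}$. Let $T$ be the first step of a trajectory with $a_h\ne\pi_h^*(s_h)$, and let $T=H+1$ if there is none.

**Lemma A.3.** On $\mathcal E$, for all $k\ge2$, $h$ and $s$,

$$D_h^k(s)^2\le H^3\,\mathbb E_{\pi^k}\Big[\sum_{i=h}^H\min_{\phi\in\Phi}w_{i,\phi}^k(z_i)\ \Big|\ s_h=s\Big],\tag{A.1}$$

and for every $\phi$,

$$\Delta\Pr\nolimits_{\pi^k}(T\le H\mid s_1=s)\le D_1^k(s)\le\frac{H^3}{\Delta}W_\phi^k(s).\tag{A.2}$$

The last lemma takes the place of covariance growth.

**Lemma A.4.** On $\mathcal E$, if $k\ge2$ and $\pi^k\ne\pi^*$, then some $\phi\in\Phi$ satisfies

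$$\overline W_\phi^j\ge\frac{\sigma_\phi\Delta^2}{3C_\phi d_\phi H^4\log k}\qquad\text{for all }2\le j\le k.$$

*Proof of Theorem 4.2.* The events of Lemmas A.1 and A.2 hold together with probability at least $1-3\delta$. On them, summing (A.2) gives, for all $k$ and $\phi$,

$$\mathrm{Regret}(k)\le H+H^4L_{k,\phi}/\Delta.$$

If $k\ge2$ and $\pi^k\ne\pi^*$, then Lemmas A.4 and A.2 give, for some $\phi$,

$$\frac{(k-1)\,\sigma_\phi\Delta^2}{3C_\phi d_\phi H^4\log k}\le\sum_{j=2}^k\overline W_\phi^j\le HL_{k,\phi}.$$

Since $k\le2(k-1)$, this implies (4.2), so $k\le k^*$. Hence $\mathrm{Regret}(k)=\mathrm{Regret}(\tilde k)$ for all $k$, which proves (4.3).

It remains to bound $k^*$. Each summand of $L_{k,\phi}$ has at most two factors logarithmic in $k$. Thus for $k\ge2$ the right side of (4.2) is at most $A\log^3k$, where $A$ is a maximum over $\phi$ of polynomials in the listed parameters. As $\log^3k\le11\sqrt k$, every solution of (4.2) satisfies $k\le121A^2$, and therefore also $k\le A\log^3(121A^2)$. ∎

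## Appendix B: Proof of Lemmas in Appendix A

We drop the indices $h$ and $\phi$ when they are fixed. Let $x_k=\phi(z_h^k)$ and $q_k=\|x_k\|^2_{(U^k)^{-1}}$. The identity $\det U^{k+1}=(1+q_k)\det U^k$ and the AM–GM inequality for the eigenvalues give

$$\sum_{j=1}^k\log(1+q_j)=\log\det U^{k+1}\le d\log\frac{\operatorname{tr}U^{k+1}}{d}\le d\log(1+C_\phi k).\tag{B.1}$$

Definition 3.2 also gives

$$\mathbb E_{s'\sim\mathbb P_h(\cdot\mid z)}\big[K_\psi^{-1}\psi(s')\big]=K_\psi^{-1}\sum_{s'}\psi(s')\psi(s')^\top M^{*\top}\phi(z)=M^{*\top}\phi(z).\tag{B.2}$$

### B.1 Proof of Lemma A.1

Fix $h$ and $\phi$, and put $R=C_\psi'$ and $\delta'=\delta/(H|\Phi|)$. Define

$$\eta_k=K_\psi^{-1}\psi(s_{h+1}^k)-M^{*\top}x_k,\qquad S_k=\sum_{j<k}x_j\eta_j^\top,\qquad Z_k=\operatorname{tr}\big(S_k^\top(U^k)^{-1}S_k\big).$$

By (B.2), given the history up to $z_h^k$, the vector $\eta_k$ is a vector of norm at most $R$ minus its mean. In particular $\|\eta_k\|_2\le2R$. With $v_k=S_k^\top(U^k)^{-1}x_k$, the Sherman–Morrison formula yields

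$$\frac{Z_{k+1}-Z_k}{2R^2}=\frac{\langle v_k,\eta_k\rangle}{R^2(1+q_k)}-\frac{\|v_k\|_2^2}{2R^2(1+q_k)}+\frac{q_k\|\eta_k\|_2^2}{2R^2(1+q_k)}.$$

By Hoeffding's lemma, the exponential of the first term has conditional mean at most $\exp\big(\|v_k\|_2^2/(2R^2(1+q_k)^2)\big)$, which the second term absorbs. The third term is at most $2q_k/(1+q_k)\le2\log(1+q_k)$. Therefore

$$\exp\big(Z_k/(2R^2)\big)\big/(\det U^k)^2$$

is a nonnegative supermartingale started at $1$. By Ville's inequality and (B.1), with probability at least $1-\delta'$,

$$Z_k\le2R^2\big(2d\log(1+C_\phi k)+\log(1/\delta')\big)\quad\text{for all }k.\tag{B.3}$$

We now compare this with $\beta_k=c(C_M+R^2)d\log t$, where $t=kC_\phi/\delta'$. Since $C_\phi\ge\delta'$ and $k\ge2$, we have $t\ge2$.

- If $k^2C_\phi\ge1$, both $1+C_\phi k$ and $1/\delta'$ are at most $t^2$, so (B.3) gives $Z_k\le12R^2d\log t$.
- Otherwise $Z_k\le\|S_k\|_F^2\le4R^2k^2C_\phi d\le4R^2d$, and the same bound holds.

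Since $M^k-M^*=(U^k)^{-1}(S_k-M^*)$ and $U^k\succeq I$,

$$\|(U^k)^{1/2}(M^k-M^*)\|_F^2\le2Z_k+2C_Md\le\beta_k.$$

Finally, $\|\Psi^\top V\|_2\le C_\psi H$, so Cauchy–Schwarz gives

$$|\phi(z)^\top(M^k-M^*)\Psi^\top V|\le C_\psi H\sqrt{\beta_k}\,\|\phi(z)\|_{(U^k)^{-1}}.$$

A union bound over $h$ and $\phi$ finishes the proof. ∎

### B.2 Proof of Lemma A.2

Fix $\phi$. By (B.2), $\|M^{*\top}\phi(z)\|_2\le C_\psi'$. Transition probabilities sum to one, so $1=\phi(z)^\top M^*\Psi^\top\mathbf 1\le C_\psi'C_\psi$. Hence $\alpha_k\ge4c\log2\ge1$ for $k\ge2$. At every step $h$ and for $j\le k$, it follows that

$$w_h^j(z_h^j)=\min\{1,\alpha_jq_j\}\le\alpha_k\min\{1,q_j\}\le2\alpha_k\log(1+q_j).$$

By (B.1), the variables $X_j=H^{-1}\sum_hw_h^j(z_h^j)\in[0,1]$ therefore satisfy

$$\sum_{j=2}^kX_j\le2\alpha_kd\log(1+C_\phi k).$$

Let $m_j$ be either $\overline W^j/H$ throughout or $W^j(s_1^j)/H$ throughout. This is the conditional mean of $X_j$ given the earlier episodes, without or with $s_1^j$ respectively. Since $e^{-x}\le1-x/2$ on $[0,1]$, the corresponding conditional mean of $e^{-X_j}$ is at most $e^{-m_j/2}$. So in both cases $\exp\sum_{j=2}^k(m_j/2-X_j)$ is a supermartingale started at $1$. By Ville's inequality, with probability at least $1-\delta/|\Phi|$, for all $k\ge2$,

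$$\sum_{j=2}^km_j\le2\sum_{j=2}^kX_j+2\log(|\Phi|/\delta)\le L_{k,\phi}.$$

Take a union bound over $\phi$ and the two choices of $m_j$. ∎

### B.3 Proof of Lemma A.3

On $\mathcal E$, the definition of $Q_h^k$ gives

$$0\le Q_h^k-r_h-\mathbb P_hV_{h+1}^k\le H\min_\phi\sqrt{y_{h,\phi}^k}.$$

By backward induction, the left inequality gives $Q_h^k\ge Q_h^*$ and $V_h^k\ge V_h^*$. For $z=(s,\pi_h^k(s))$ we then have $V_h^k(s)=\min\{H,Q_h^k(z)\}$, so the right inequality gives

$$V_h^k(s)-r_h(z)-[\mathbb P_hV_{h+1}^k](z)\le H\min_\phi\sqrt{w_{h,\phi}^k(z)}.$$

Telescoping along a trajectory of $\pi^k$,

$$0\le D_h^k(s)\le V_h^k(s)-V_h^{\pi^k}(s)\le H\,\mathbb E_{\pi^k}\Big[\sum_{i=h}^H\min_\phi\sqrt{w_{i,\phi}^k(z_i)}\ \Big|\ s_h=s\Big].$$

Squaring and applying Cauchy–Schwarz proves (A.1).

Whenever $\pi_h^k(s)=\pi_h^*(s)$, the Bellman equations give $D_h^k(s)=[\mathbb P_hD_{h+1}^k](s,\pi_h^k(s))$. Iterating up to the first mistake,

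$$D_1^k(s)=\mathbb E_{\pi^k}[D_T^k(s_T)\mid s_1=s].$$

The variable $D_T^k(s_T)$ is zero if $T=H+1$. If $T\le H$, it is at least $V_T^*(s_T)-Q_T^*(z_T)\ge\Delta$. Thus

$$\Delta\,\mathbb 1\{T\le H\}\le D_T^k(s_T)\le D_T^k(s_T)^2/\Delta.$$

Take expectations. The event $\{T=h\}$ is determined by $s_1,\dots,s_h$, so (A.1) and the Markov property bound the mean of $D_T^k(s_T)^2$ by $H^3W_\phi^k(s)$. This proves (A.2). ∎

### B.4 Proof of Lemma A.4

Put $\varepsilon=\Delta^2/H^4\le1$. Since $\pi^k\ne\pi^*$, the function $D^k$ is at least $\Delta$ at some step and state. By (A.1), there are a step $h$ and a pair $z_0$ with $\min_\phi w_{h,\phi}^k(z_0)\ge\varepsilon$. By Assumption 4.1, choose $\phi$ with $\phi(z_0)\in\mathrm{Im}(\Lambda)$, where $\Lambda=\Lambda_{h,\phi}$. Define

$$\mathcal Z=\{z:\phi(z)\in\mathrm{Im}(\Lambda)\},\qquad\rho=\sup_{z\in\mathcal Z}y^k(z),\qquad g=\min\{1,y^k/\rho\},\qquad\kappa=\frac{\sigma_\phi}{C_\phi d}.$$

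The features are bounded and $z_0\in\mathcal Z$, so $\varepsilon\le\rho<\infty$.

We first show that $g$ has mean at least $\kappa$ under $\pi^*$. Let $\Pi$ be the orthogonal projection onto $\mathrm{Im}(\Lambda)$. For $z\in\mathcal Z$,

$$\kappa\,\phi(z)\phi(z)^\top\preceq\sigma_\phi\Pi\preceq\Lambda.$$

Taking the trace against $\alpha_k(U^k)^{-1}$ and then the supremum over $z$ gives $\kappa\rho\le\mathbb E_{\pi^*}y^k(z_h)$. Under $\pi^*$ we have $z_h\in\mathcal Z$ almost surely, because $\mathbb E_{\pi^*}\|(I-\Pi)\phi(z_h)\|_2^2=\operatorname{tr}((I-\Pi)\Lambda)=0$. The truncation in $g$ is therefore inactive under $\pi^*$, and

$$\mathbb E_{\pi^*}g(z_h)\ge\kappa.$$

Now let $2\le j\le k$. We have $U^k\succeq U^j\succ0$. Also $\alpha_k\le\alpha_j\log_2k$, by (4.1) and $HC_\phi|\Phi|\ge\delta$. Together with $\rho\ge\varepsilon$ and $\varepsilon\le1$, this gives

$$g\le w^k/\varepsilon\le(\log_2k)\,w^j/\varepsilon.$$

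Run $\pi^j$ and $\pi^*$ from the same initial state, with the same transitions until their actions first differ. The trajectories coincide unless $T\le H$. Since $0\le g\le1$, (A.2) yields

$$\kappa\le\mathbb E_{\pi^*}g(z_h)\le\mathbb E_{\pi^j}g(z_h)+\Pr\nolimits_{\pi^j}(T\le H)\le\Big(\frac{\log_2k}{\varepsilon}+\frac{H^3}{\Delta^2}\Big)\overline W_\phi^j\le\frac{3\log k}{\varepsilon}\,\overline W_\phi^j.$$

Substituting the values of $\kappa$ and $\varepsilon$ proves the lemma. ∎
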